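# On the Averaging Rules for Which the Gradient Scheduling Algorithm Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient scheduling algorithm evaluates the gradient of a concave utility function at exponentially smoothed user throughputs. We ask which other averaging rules it can use. The model is a saturated generalized switch with finitely many states and decisions. Past service is weighted by an arbitrary probability density $w$, common to all users and stretched over a long time scale.

We prove that the algorithm is asymptotically optimal for all such switches and all utility functions in the standard smooth, strictly concave classes if and only if $w$ satisfies the maximum principle of potential theory. Every nonincreasing density qualifies, including the sliding window, and so do some nonmonotone ones. For nondecreasing utility functions, we determine for every $w$ the exact fraction of throughput that can be lost, in the worst case over switches, utility functions, and initial histories. If $w$ is log-concave, this fraction is the total weight of the ages $t$ with $w(t)>w(0+)$. It equals 1 for double exponential smoothing. The worst case is approached on deterministic switches with many users, under $\alpha$-fair utility with large $\alpha$.

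*Subject classifications:* communications; queues: algorithms, optimization; networks: stochastic.

## 1. Introduction

We study the model of Stolyar (2005). A switch serves $N$ permanently backlogged users in discrete time. Its state $m$ follows a finite Markov chain. In each slot the scheduler picks one of finitely many decisions $k$, and the users receive the service vector $\mu^m(k)$. The aim is to maximize a smooth, strictly concave utility function $H$ over the set $V$ of achievable long-term throughput vectors. Let $u^*$ be the maximizer.

In slot $l$ the gradient algorithm maximizes $\nabla H(X(l))\cdot\mu^m(k)$, where $X(l)$ is an exponentially weighted average of past service with a small parameter $\beta$. Stolyar proves that the throughputs approach $u^*$ as $\beta\downarrow0$, uniformly over bounded sets of initial states.

Two averages appear in that theorem. Performance is measured with equal weights over a window, while decisions are made with exponential weights. Could the scheduler use the window average itself? Could it smooth its estimate twice, or work with a delayed estimate? More generally, *for which averaging rules is the gradient algorithm asymptotically optimal, and how much can be lost with the others?*

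Let $w$ be a probability density on $[0,\infty)$, which we call the *kernel*. We give service of age $j$ slots a weight of about $\beta w(\beta j)$. The fluid dynamics is then
$$x=w*v,\qquad v(t)\in\arg\max_{u\in V}\nabla H(x(t))\cdot u. \tag{1}$$
For $w(t)=e^{-t}$ this is the familiar differential inclusion $x'=v-x$. In general the state is the entire service history.

The answer depends on a property of scalar signals. Think of $\phi(t)\in[0,1]$ as a shortfall of service, and of $w*\phi$ as the shortfall perceived by the scheduler. We say that $\phi$ *overshoots* if the perceived shortfall rises, at some time when there is no actual shortfall, above its supremum over the times when there is one. Absence of overshoots is the classical *maximum principle* for $w$. Let $L(w)\in[0,1]$ be the supremum of the perceived shortfall over all overshooting signals, with $L(w)=0$ if there are none. We establish two properties, stated formally in §6.

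**Property 1 (Characterization).** The gradient algorithm with kernel $w$ is asymptotically optimal for every finite switch and every utility function of the two types in Stolyar (2005) if and only if $w$ satisfies the maximum principle.

**Property 2 (Exact Worst-Case Loss).** If $H$ is also nondecreasing, the algorithm asymptotically attains at least the optimal utility of the shrunken region $(1-L(w))V$. For no kernel can $L(w)$ be replaced by a smaller constant valid for all switches, utility functions, and initial histories.

The loss can often be computed:

| Averaging rule | $w(t)$ proportional to | $L(w)$ |
|---|---|---|
| Exponential smoothing | $e^{-t}$ | 0 |
| Sliding window | $1\{t\le1\}$ | 0 |
| Any nonincreasing weights | | 0 |
| Double exponential smoothing | $te^{-t}$ | 1 |
| Exponential smoothing delayed by $d/\beta$ slots, any $d>0$ | $e^{-t}1\{t\ge d\}$ | 1 |
| Tilted window, any $d>0$ | $(1+dt)1\{t\le1\}$ | 1 |

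Thus the sliding window is safe in this model, while an arbitrarily small tilt toward older samples destroys every uniform throughput guarantee.

We now discuss earlier work. Convergence of gradient scheduling was studied by Agrawal and Subramanian (2002), Kushner and Whiting (2004), and Stolyar (2005). Neely (2017) obtained convergence and adaptation times by treating the algorithm as a stochastic Frank–Wolfe method. These analyses rest on a first-order recursion for $X$, with constant or varying step size. Zhang and Liew (2006) formulated proportional fair scheduling over a sliding window and evaluated it by simulation. We know of no earlier necessary and sufficient condition on the averaging rule, and of no earlier determination of the loss.

For scalar nonlinear Volterra equations, convergence with nonincreasing kernels goes back to Levin (1965) and Londen (1973). Passing to limiting equations on the whole time axis is also standard in that subject (Miller 1966). The closest result in spirit is due to Kharitenko and Scherer (2022). Using a cyclic construction, they show that the discrete-time version of the stability test of Zames and Falb (1968) becomes exact when the dimension is unrestricted. We too use a free dimension and cyclic symmetry. Their feedback, however, is a single cyclically monotone map. The feedback in (1) composes two such maps and need not be monotone. The maximum principle itself is classical; see Choquet (1959) and Fuglede (1960).

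To summarize, our contributions are Properties 1 and 2 and an explicit formula for $L(w)$ when $w$ is log-concave. The positive results come from a short extremal argument that uses no Lyapunov function. The negative result is an explicit switch on which the actual discrete-time algorithm cycles forever, for all small $\beta$ and all ways of breaking ties.

The paper is organized as follows. Sections 2–4 give the notation, the model, and the algorithm. Section 5 defines $L(w)$, and §6 states the main results. Fluid sample paths are introduced in §7, and their attraction property is proved in §8. Section 9 proves two basic lemmas. The cycling switch is built in §10, and §11 proves the main results. Section 12 discusses the assumptions.

## 2. Notation

We write $R$, $R_+$, and $Z$ for the reals, the nonnegative reals, and the integers. The scalar product is $x\cdot y$, the Euclidean norm is $\|x\|$, and $\rho(x,A)$ is the distance from $x$ to a set $A$. Uniform convergence on compact sets is abbreviated *u.o.c.*

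A *kernel* is a probability density $w$ on $R_+$, extended by zero to $R$. We put
$$W(t)=\int_{-\infty}^t w(u)\,du,\qquad (w*f)(t)=\int_0^\infty w(u)f(t-u)\,du .$$
Translation is continuous in $L^1$, so the functions $w*f$ with $|f|\le1$ are uniformly equicontinuous.

A point $h>0$ is *active* if it is a Lebesgue point of $w$ with $w(h)>0$. Every interval of positive $w$-mass contains active points. If $h$ is active, then $W'(h)=w(h)$, and $W(t)>W(h)>0$ for all $t>h$.

## 3. The Model

The model is that of Stolyar (2005). The switch state $m(l)$, $l=0,1,\dots$, is an irreducible Markov chain on a finite set $M$, with stationary distribution $(\pi_m)$. In state $m$ there is a finite set $K(m)$ of decisions, and decision $k$ yields the service vector $\mu^m(k)\in R_+^N$. Every user has a positive rate under some state and decision. The largest rate is $\bar\mu$, and the smallest positive rate is $\underline\mu$.

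The rate region is the polytope
$$V=\sum_{m\in M}\pi_m\operatorname{conv}\{\mu^m(k):k\in K(m)\}.$$

A *utility function* always means one of the following.

**Type (I).** $H$ is strictly concave and continuously differentiable on $R_+^N$.

**Type (II).** $H(u)=\sum_nH_n(u_n)$, where each $H_n$ is strictly concave and continuously differentiable on $(0,\infty)$, and $H_n(0+)=-\infty$. We set $H_n(0)=-\infty$, $H_n'(0)=+\infty$, and $\infty\cdot0=0$.

In both cases $H$ has a unique maximizer $u^*$ on $V$. Type (II) includes the proportional fair utility $\sum_n\log u_n$. It also includes the $\alpha$-fair utilities of Mo and Walrand (2000) with $\alpha>1$,
$$H^\alpha(u)=\sum_n\frac{u_n^{1-\alpha}}{1-\alpha}.$$

## 4. Gradient Algorithm with a General Kernel

Fix a kernel $w$ and $\beta>0$. Let $w_j^\beta=W((j+1)\beta)-W(j\beta)$ for $j\ge0$.

**Gradient algorithm with kernel $w$.** In slot $l\ge0$, compute
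$$X(l)=\sum_{j\ge0}w_j^\beta D(l-1-j).$$
Choose
$$k(l)\in\arg\max_{k\in K(m(l))}\nabla H(X(l))\cdot\mu^{m(l)}(k),$$
and set $D(l)=\mu^{m(l)}(k(l))$.

Ties are broken by an arbitrary measurable rule. The *initial history* $(D(l),\ l<0)$ is any sequence in $[0,a]^N$, where $a\ge\bar\mu$ is fixed. The kernel $e^{-t}$ with a constant history gives the usual algorithm with parameter $1-e^{-\beta}$.

The throughput over slots $l_1\le l<l_2$ is
$$U(l_1,l_2)=\frac1{l_2-l_1}\sum_{l=l_1}^{l_2-1}D(l).$$
Following Theorem 1 of Stolyar (2005), we call the algorithm *asymptotically optimal* if for every $a$ and every $\epsilon>0$ there is $T$ such that
$$\limsup_{\beta\downarrow0}\ \sup_{l_1\ge T/\beta,\ l_2-l_1\ge T/\beta}\|\mathbb EU(l_1,l_2)-u^*\|\le\epsilon. \tag{2}$$
Here and in Theorem 2, the supremum is also over initial histories in $[0,a]^N$, initial switch states, and tie-breaking rules.

## 5. The Maximum Principle and the Loss of a Kernel

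**Definition.** A measurable function $\phi:R\to[0,1]$, not identically zero, *overshoots* if
$$\sup_R\,w*\phi>\sup_{\{\phi>0\}}w*\phi .$$
The kernel satisfies the *maximum principle* if no continuous compactly supported function overshoots. Its *loss* is
$$L=L(w)=\sup\Big\{\sup_R w*\phi:\ \phi\text{ overshoots}\Big\},$$
with $L=0$ if no function overshoots.

**Lemma 1.** *The value of $L$ is unchanged if $\phi$ is required to be continuous and compactly supported. In particular, the maximum principle holds if and only if $L=0$.*

The proof is in §9.

## 6. Asymptotic Optimality and Worst-Case Loss

The proofs of the results in this section are in §11.

**Theorem 1.** *For any kernel $w$, the following are equivalent.*

(a) *The kernel satisfies the maximum principle.*

(b) *The algorithm is asymptotically optimal for every switch as in §3 and every utility function of type* (I) *or* (II).

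(c) *The algorithm is asymptotically optimal for every single-state switch and every $H^\alpha$ with $\alpha>1$.*

This follows from two matching quantitative statements. Define the convex compact set
$$V_L=\{y\in V:\ H(y)\ge H((1-L)u)\text{ for all }u\in V\}.$$
Note that $V_0=\{u^*\}$.

**Theorem 2.** *Suppose either that $L=0$, or that $0<L<1$ and $H$ is nondecreasing in each argument. Then for every $a$ and every $\epsilon>0$ there is $T$ such that*
$$\lim_{\beta\downarrow0}\ \sup_{l\ge T/\beta}\mathbb P\{\rho(X(l),V_L)>\epsilon\}=0, \tag{3}$$
$$\limsup_{\beta\downarrow0}\ \sup_{l_1\ge T/\beta,\ l_2-l_1\ge T/\beta}\mathbb E\,\rho(U(l_1,l_2),V_L)\le\epsilon. \tag{4}$$

When $L=1$ and $H$ is nondecreasing, the corresponding guarantee $H(y)\ge H(0)$ is trivial.

**Theorem 3.** *Suppose $L>0$, and let $\epsilon>0$. There are constants $\alpha_0>1$ and $\beta_0>0$ and a single-state switch with the following properties.*

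(i) *One decision serves every user at rate* 1.

(ii) *For all $\alpha\ge\alpha_0$ and $\beta\le\beta_0$, there is an initial history, generated by a round-robin schedule of decisions, from which the algorithm with utility $H^\alpha$ and any tie-breaking rule gives*
$$\limsup_{l\to\infty}U_n(0,l)\le1-L+\epsilon\quad\text{for every user }n.$$

On this switch, every point of $V_{L'}$ with $L'<L$ has a coordinate of at least $1-L'$. Taking $\epsilon<L-L'$ shows that $L$ cannot be replaced by $L'$ in Theorem 2. The loss is borne by all users simultaneously.

**Theorem 4.** *Let $w$ be a kernel, and put $w_0=\liminf_{t\downarrow0}W(t)/t$.*

(i) *If $w$ is nonincreasing on $(0,\infty)$, then $L=0$.*

(ii) *If $h$ is an active point with $w(h)>w_0$, then*
$$L\ge1-\frac{w_0}{w(h)}\,(1-W(h))>0.$$
*In particular, $L=1$ if $w_0=0$.*

(iii) *If $w$ is log-concave, then*
$$L=\int_{\{t:\ w(t)>w(0+)\}}w(t)\,dt.$$

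(iv) *There is a kernel, continuous and not monotone on $R_+$, with $L=0$.*

This gives the table in §1. It also shows that a unimodal kernel satisfies the maximum principle exactly when it is nonincreasing, up to a null set.

## 7. Fluid Sample Paths

Fix the switch, $H$, $w$, and $a$. A *realization* is a trajectory of the algorithm for some $\beta$, initial history, sequence of switch states, and resolution of ties. For a realization, put
$$v^\beta(t)=D(\lfloor t/\beta\rfloor),\qquad x^\beta=w*v^\beta .$$
Then $x^\beta(l\beta)=X(l)$.

For an integer $j\ge1$, a realization is *$j$-typical at time $\tau$* if $\beta\le1/j$, $\tau\ge j$, and
$$\Big|\int_s^{s'}\big(1\{m(\lfloor t/\beta\rfloor)=m\}-\pi_m\big)\,dt\Big|\le\frac1j\qquad\text{for all }m\in M,\ \ s,s'\in[\tau-j,\tau+j].$$
Let $Q_j$ be the closure of the set of all values $x^\beta(\tau)$ arising in this way. Let $Q=\bigcap_jQ_j$.

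**Definition.** A pair of functions $(x,v)$ on $R$ is a *fluid sample path* (FSP) if there is a sequence of realizations, the $j$th of which is $j$-typical at some $\tau_j$, such that
$$v^{\beta_j}(\tau_j+\cdot)\to v\ \text{ weakly* in }L^\infty(R),\qquad x^{\beta_j}(\tau_j+\cdot)\to x\ \text{ u.o.c.}$$

These are two-sided versions of the FSPs of Stolyar (2005). The next lemma adapts his Lemma 2.

**Lemma 2.**

(i) *The set $Q$ is nonempty and compact, and every neighborhood of $Q$ contains some $Q_j$. Every point of $Q$ equals $x(0)$ for some FSP. Every FSP has $x(t)\in Q$ for all $t$.*

(ii) *Every FSP satisfies $x=w*v$ and $v(t)\in V$ a.e. Hence $Q\subseteq V$.*

(iii) *Suppose $W(t)>0$ for all $t>0$. Then $H$ and $\nabla H$ are finite and continuous on $Q$, and every FSP satisfies the inclusion in* (1) *a.e.*

The proof is in §9.

## 8. Attraction of Fluid Sample Paths

The following is the key step toward the positive results.

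**Theorem 5.** *Under the assumptions of Theorem 2, $Q\subseteq V_L$. In particular, if $w$ satisfies the maximum principle, every FSP has $x\equiv u^*$.*

The idea is to freeze the gradient at the worst point of $Q$ and use it to price service at all times. Unless that point is optimal, the resulting shortfall overshoots.

**Proof.** Since $L<1$, Theorem 4(ii), whose proof is independent of this section, shows that $W(t)>0$ for all $t>0$. So all parts of Lemma 2 apply.

Let $y$ minimize $H$ on $Q$, and take an FSP with $x(0)=y$. Modify $v$ on a null set so that (1) holds for every $t$. Put
$$p=\nabla H(y),\qquad \sigma=\max_{u\in V}p\cdot u,\qquad \Delta=\sigma-\min_{u\in V}p\cdot u .$$
We claim that
$$\sigma-p\cdot y\le L\Delta. \tag{5}$$
We may assume that $\sigma>p\cdot y$, so that $\Delta>0$. Define
$$\phi(t)=\frac{\sigma-p\cdot v(t)}{\Delta}\in[0,1].\qquad\text{Then}\qquad (w*\phi)(t)=\frac{\sigma-p\cdot x(t)}{\Delta}.$$
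The function $\phi$ is not identically zero, because $(w*\phi)(0)>0$.

The polytope $V$ has finitely many vertices. Hence, for $p'$ close to $p$, every maximizer of $p'\cdot u$ on $V$ also maximizes $p\cdot u$. By continuity of $\nabla H$, there is $r>0$ such that
$$\phi(t)>0\quad\Longrightarrow\quad\|x(t)-y\|\ge r .$$
By strict concavity and compactness, there is $\eta>0$ such that
$$p\cdot(z-y)\ge H(z)-H(y)+\eta\qquad\text{for all }z\in Q\text{ with }\|z-y\|\ge r .$$
The right side is at least $\eta$, by the choice of $y$. Taking $z=x(t)$ gives
$$(w*\phi)(t)\le(w*\phi)(0)-\eta/\Delta\qquad\text{whenever }\phi(t)>0.$$
Thus $\phi$ overshoots. Therefore $(w*\phi)(0)\le L$, which is (5).

If $H$ is nondecreasing, then $p\ge0$ and $\Delta\le\sigma$. So under either assumption of Theorem 2, (5) gives $p\cdot y\ge(1-L)\sigma$. For $u\in V$, concavity now yields
$$H((1-L)u)\le H(y)+(1-L)\sigma-p\cdot y\le H(y).$$
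Since $y$ minimizes $H$ on $Q$, we conclude that $Q\subseteq V_L$. □

## 9. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\phi$ overshoot. Put $\Psi=w*\phi$ and $\Psi_0=\sup_{\{\phi>0\}}\Psi$, and take any $t_0$ with $\Psi(t_0)>\Psi_0$. Let
$$\psi=(\phi1_{[-r,r]})*\chi_\delta,$$
where $\chi_\delta$ is a continuous probability density supported in $[-\delta,\delta]$. Then $\psi$ is continuous, compactly supported, and takes values in $[0,1]$.

We have $w*\psi\le\Psi*\chi_\delta$, and $\{\psi>0\}$ lies within distance $\delta$ of $\{\phi>0\}$. Let $\delta\to0$ and $r\to\infty$. By uniform continuity of $\Psi$, we get $w*\psi\le\Psi_0+o(1)$ on $\{\psi>0\}$, whereas $(w*\psi)(t_0)\to\Psi(t_0)$. So $\psi$ eventually overshoots, and the claim follows. □

**Proof of Lemma 2.** (i) The sets $Q_j$ are compact and decreasing. They are nonempty by the law of large numbers for the switch state. This proves the first sentence.

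For $y\in Q$, choose realizations, $j$-typical at $\tau_j$, with $x^{\beta_j}(\tau_j)\to y$. Weak* compactness and equicontinuity give a subsequence defining an FSP with $x(0)=y$.

If a realization is $j$-typical at $\tau$ and $j>\lceil|t|\rceil$, it is $(j-\lceil|t|\rceil)$-typical at $\tau+t$. Hence $x(t)\in Q$.

(ii) Weak* convergence gives $x=w*v$. Consider the indicator that the $j$th realization is in state $m$ and uses decision $k$ at fluid time $\tau_j+t$, taken to be zero if $\tau_j+t<0$. Along a subsequence, these indicators converge weakly* to functions $g_{mk}(t)\ge0$. Using typicality, we have a.e.
$$\sum_kg_{mk}(t)=\pi_m,\qquad v(t)=\sum_{m,k}g_{mk}(t)\mu^m(k). \tag{6}$$
Thus $v(t)\in V$ a.e. Since $V$ is closed and convex, $x(t)\in V$ for all $t$.

(iii) For the first assertion, it suffices to show that points of $Q$ have positive coordinates when $H$ is of type (II). Suppose that $B=\{n:x_n(0)=0\}$ is nonempty for some FSP. Then there are $C,\delta>0$ such that, for large $j$ and all slots $l$ meeting the fluid interval $[\tau_j-\delta,\tau_j]$,
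$$|H_n'(X_n(l))|\le C\quad(n\notin B),\qquad H_n'(X_n(l))>2NC\bar\mu/\underline\mu\quad(n\in B).$$
In these slots the algorithm serves some user of $B$ whenever the state permits it. At least one state $m$ permits it, so $\sum_{n\in B}v_n\ge\pi_m\underline\mu$ a.e. on $[-\delta,0]$. Hence
$$\sum_{n\in B}x_n(0)\ge\pi_m\underline\mu\,W(\delta)>0,$$
a contradiction.

For the second assertion, fix $m$ and $k$. The set of times $t$ at which $k$ fails to maximize $\nabla H(x(t))\cdot\mu^m(\cdot)$ is open. On any compact subset of it, for large $j$, the shifted $j$th realization never uses $k$ in state $m$. So $g_{mk}=0$ a.e. on this set. The inclusion in (1) now follows from (6). □

## 10. A Switch on Which the Algorithm Cycles

Throughout this section $L>0$ and $\epsilon>0$. We fix $c\in(0,L)$ with $c>L-\epsilon/3$.

The construction has two layers. First, groups of users receive cyclic shifts of one overshooting shortfall pattern. Because the pattern overshoots, the group that appears worst served is currently receiving full service, so the current decision suits it. Second, small differences between the users within a group act as a timer. They move the algorithm to the next decision after a fluid time of about $h$.

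### 10.1. A Step Function That Overshoots

**Lemma 3.** *There are an active point $h$, an integer $J\ge1$, numbers $\phi_i\in[0,1]$ with $\phi_i=c$ for $|i|\ge J$, and a closed interval $I$ of length $h$, with the following property. If $\phi(t)=\phi_{\lfloor t/h\rfloor}$ and $\Psi=w*\phi$, then*
$$\min_I\Psi>\Psi_0:=\sup_{\{\phi>0\}}\Psi .$$

**Proof.** Let $d=\sup\{t:W(t)=0\}$. There are active points $h>d$ arbitrarily close to $d$.

*Case $d=0$.* By Lemma 1 there are a continuous compactly supported $\psi:R\to[0,1]$ and a number $b$ with
$$\max\Big\{c,\ \sup_{\{\psi>0\}}w*\psi\Big\}<b<\max_Rw*\psi .$$
Let $\psi^h$ equal the infimum of $\psi$ on each cell $[ih,(i+1)h)$. Then $\psi^h\le\psi$, and $\psi^h\to\psi$ uniformly as $h\to0$. So for a small active $h$, we have $w*\psi^h>b$ on some closed interval $I$ of length $h$.

Put $\phi=\psi^h+c1_{R\setminus[-r,r)}$, where $r$ is a large multiple of $h$. On the bounded set $\{\psi^h>0\}$, the contribution of the second term to $\Psi$ tends to zero uniformly as $r\to\infty$. Outside $[-r,r)$ we have $\Psi\le c+w*\psi$, and $w*\psi$ vanishes at infinity. Hence $\Psi_0\le b$ for large $r$.

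*Case $d>0$.* Choose an active $h>d$ with $2W(h)<(1-c)W(2d)$. Choose a multiple $r\ge2h$ of $h$ with $1-W(r)\le W(h)$. Let $\phi$ equal $1$ on $[-h,0)$, $0$ on $[0,r)$, and $c$ elsewhere. For $t<0$ and for $t\ge r$,
$$\Psi(t)\le c+(1-c)\big(W(t+h)-W(t)\big)\le b:=c+(1-c)W(h).$$
For $0<t\le h$,
$$\Psi(t)=c+(1-c)W(t+h)-W(t).$$
If $t\le d$, this exceeds $b$ because $W(t)=0$. If $d<t\le h$, it is at least $c+(1-c)W(2d)-W(h)>b$. By continuity, $\Psi>b$ on $(0,h+s]$ for some $s>0$. Take $I=[s,h+s]$. □

Fix these objects, and define $\eta>0$ by $\min_I\Psi=\Psi_0+5\eta$. By uniform continuity of $\Psi$, there is $\zeta>0$ such that
$$\Psi(s)\ge\Psi_0+\eta\quad\Longrightarrow\quad\phi=0\ \text{ on }[s-\zeta,s+\zeta]. \tag{7}$$

### 10.2. Regular Schedules

The algorithm may alternate between two decisions while passing from one to the next. The following definition allows for this.

**Definition.** Let $0<\delta<\min\{h/10,\zeta/2\}$. A measurable function $\iota:R\to Z$ is a *regular schedule* if there are times $t_q$, $q\in Z$, such that for every $q$:

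(R1) $\iota(t)<q$ for $t<t_q-\delta$, and $\iota(t)\ge q$ for $t>t_q+\delta$.

(R2) $t_{q+1}=\tau_q+h$, where
$$\tau_q=t_q+\delta-\int_{t_q-\delta}^{t_q+\delta}1\{\iota(t)\ge q\}\,dt .$$

We call $[t_q-\delta,t_q+\delta]$ the $q$th *zone*. It contains $\tau_q$, the effective time of the passage to $q$. Hence $|t_{q+1}-t_q-h|\le\delta$, and the zones are disjoint.

Given $t$, let $q(t)$ be the integer $q$ with $t_q+\delta/2\le t<t_{q+1}+\delta/2$. For this $q$, put
$$A(t)=\begin{cases}\{q\},&t\le t_{q+1}-\delta/2,\\ \{q,q+1\},&\text{otherwise.}\end{cases}$$
Let $P$ be a large integer, and let $\langle i\rangle$ denote the representative of $i$ modulo $P$ in $(-P/2,P/2]$. Finally, put
$$S_q=w*1\{\iota\ge q\},\qquad \nu=w(h)\delta/4 .$$

**Lemma 4.** *If $\delta$ is small enough and $P$ is large enough, every regular schedule has the following properties.*

(i) *For every $q$,*
$$S_q(t)\le W(h)-\nu\ \text{ if }t\le t_{q+1}-\delta/2,\qquad S_q(t)\ge W(h)+\nu\ \text{ if }t\ge t_{q+1}+\delta/2 .$$

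(ii) *Let $q=q(t)$, let $n$ be an integer with $q-n\in(-P/2,P/2]$, and put $s_n=t-t_q+(q-n)h$. Then*
$$\Big|\int_0^\infty w(u)\,\phi_{\langle\iota(t-u)-n\rangle}\,du-\Psi(s_n)\Big|\le\eta .$$

**Proof.** (i) Since $h$ is active, for small $\delta$ we have
$$\int_{h-6\delta}^{h+6\delta}|w(u)-w(h)|\,du\le\nu/2. \tag{8}$$
Put $s=t-t_{q+1}$, so that $t-\tau_q=h+s$. The function $f=1\{\iota\ge q\}-1_{[\tau_q,\infty)}$ vanishes outside the $q$th zone, satisfies $|f|\le1$, and has integral zero. Therefore
$$S_q(t)-W(h+s)=\int f(u)\,\big(w(t-u)-w(h)\big)\,du .$$
If $|s|\le4\delta$, then $|t-u-h|\le6\delta$ for all $u$ in the zone. Two applications of (8) give
$$|S_q(t)-W(h)-w(h)s|\le\nu .$$
Since $w(h)\delta/2=2\nu$, this proves (i) for $\delta/2\le|s|\le4\delta$.

If $s>4\delta$, then (R1) and (8) give $S_q(t)\ge W(h+2\delta)\ge W(h)+\nu$. If $s<-4\delta$, they give $S_q(t)\le W(h-2\delta)\le W(h)-\nu$.

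(ii) Fix $r$ with $1-W(r)\le\eta/2$. Let $\iota_0(s)=q+\lfloor(s-t_q)/h\rfloor$. Then
$$\Psi(s_n)=\int_0^\infty w(u)\,\phi_{\iota_0(t-u)-n}\,du .$$
On $[t-r,t]$, both $\iota$ and $\iota_0$ stay within $C$ of $q$, where $C$ depends only on $r/h$. Also,
$$|t_{q'}-t_q-(q'-q)h|\le|q'-q|\,\delta\qquad\text{for all }q'.$$
So the subset of $[t-r,t]$ on which $\iota\ne\iota_0$ has measure at most $C'\delta$, where $C'$ depends only on $r/h$. For small $\delta$, every set of that measure has $w$-mass at most $\eta/2$.

Finally, if $P>2(J+C)$, then $\phi_{\langle i\rangle}=\phi_i$ whenever $|i|\le P/2+C$. Thus the two integrands agree outside a set of $w$-mass at most $\eta$. □

From now on $\delta$ is fixed so that Lemma 4 holds. Part (i) implies $\nu\le1$.

### 10.3. The Switch

Let $\lambda=\nu/6$. For $-J\le j\le J$ and $i\in Z$, define
$$b_j(i)=b^0+\sum_{r=-J}^Je_{jr}\lambda^r1\{i\ge r\}+W(h)\sum_{r=-J}^{j-1}\lambda^r,\qquad e_{jr}=\begin{cases}1,&r<j,\\2,&r=j,\\-1,&r>j.\end{cases}$$
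Choose the constants $b^0$ and $\bar b$ so that $1\le b_j(i)\le\bar b$ for all $i$ and $j$.

Two properties follow directly from the definition. First, $b_j$ peaks at $j$. For $|i|\le J$,
$$b_j(i)-b_j(i-1)\ge\lambda^J\ \text{ if }i\le j,\qquad b_j(i)-b_j(i-1)\le-\lambda^J\ \text{ if }i>j. \tag{9}$$
Second, for $-J\le j<J$ and all $i$,
$$b_{j+1}(i)-b_j(i)=\lambda^j\big[W(h)-1\{i\ge j\}+3\lambda1\{i\ge j+1\}\big]. \tag{10}$$

Choose $\theta>0$ with $\theta\bar b\le\min\{\eta,c,\epsilon/3\}$. None of these constants depends on $P$.

The switch has one state and $N=P(2J+1)$ users. They are labeled $(n,j)$, where the *group* $n$ is a residue modulo $P$ and $-J\le j\le J$. For each residue $i$ modulo $P$ there is a decision with rates
$$\mu_{(n,j)}(i)=1-\phi_{\langle i-n\rangle}+\theta\,b_j(\langle i-n\rangle). \tag{11}$$
One further decision, denoted by $\star$, serves every user at rate 1. All rates lie in $[\theta,2]$.

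**Lemma 5.** *For every large enough $P$ there is $\alpha_0>1$ with the following property. Let $\alpha\ge\alpha_0$, let $\iota$ be a regular schedule, and let $x=w*\mu(\iota(\cdot))$. Then for every $t$, every decision maximizing $\nabla H^\alpha(x(t))\cdot\mu(\cdot)$ belongs to $A(t)$, taken modulo $P$.*

**Proof.** Fix $t$ and let $q=q(t)$. Represent the groups by the integers $n$ with $q-n\in(-P/2,P/2]$. Call group $n$ *critical* if $\Psi(s_n)\ge\Psi_0+\eta$. Call user $(n,j)$ *urgent* if $n$ is critical and $n+j\in A(t)$.

For $i\in A(t)$, the point $s_n$ is at distance less than $2\delta<\zeta$ from the cell $[(i-n)h,(i-n+1)h)$. By (7), and because $c>0$,
$$\phi_{i-n}=0\ \text{ and }\ |i-n|<J\qquad\text{for all critical }n\text{ and all }i\in A(t). \tag{12}$$

*Step 1: Comparison between groups.* The points $s_n$ form an arithmetic progression with step $h$. For large $P$, one of them lies in $I$. By Lemma 4(ii) and (11), the users of that group have
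$$x_{(n,j)}(t)\le1-\Psi_0-3\eta .$$
The users of every noncritical group have $x_{(n,j)}(t)\ge1-\Psi_0-2\eta$.

*Step 2: Comparison within a critical group.* Let $n$ be critical and $-J\le j<J$. By (10),
$$x_{(n,j+1)}(t)-x_{(n,j)}(t)=\theta\lambda^j\big[W(h)-S_{n+j}(t)+3\lambda S_{n+j+1}(t)+\xi\big].$$
The error $\xi$ comes from the ages $u$ at which $\langle\iota(t-u)-n\rangle\ne\iota(t-u)-n$. We have $|q-n|<J$ and $\iota(t-u)\le q+1$. So, for large $P$, such ages satisfy $\iota(t-u)<q+J-P/2$, and they tend to infinity uniformly as $P\to\infty$. We may therefore assume that $|\xi|\le\nu/4$.

Now apply Lemma 4(i), recalling that $3\lambda=\nu/2$.

- If $n+j<q$, then $t\ge t_{n+j+1}+\delta/2$, and the bracket is at most $-\nu/4$.
- If $n+j\ge\max A(t)$, then $t\le t_{n+j+1}-\delta/2$, and the bracket is at least $3\nu/4$.

Let $x_{\min}$ be the smallest coordinate of $x(t)$, and put $\gamma=\min\{\eta,\theta\lambda^J\nu/4\}$. Steps 1 and 2 show that
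$$x_{(n,j)}(t)\ge x_{\min}+\gamma\qquad\text{for every nonurgent user.} \tag{13}$$
In particular, the minimum is attained by an urgent user.

*Step 3: Preferences of urgent users.* Let $k$ be a decision outside $A(t)$. We find $i'\in A(t)$ such that
$$\mu_{(n,j)}(i')\ge\mu_{(n,j)}(k)+\theta\lambda^J\qquad\text{for every urgent user.} \tag{14}$$
By (12), every decision in $A(t)$ gives every urgent user a rate of at least $1+\theta$. This settles the case $k=\star$.

Otherwise, represent $k$ by an integer $i$ with $i-q\in(-P/2,P/2]$. Let $i'$ be the element of $A(t)$ nearest to $i$. Consider an urgent user $(n,j)$.

- If $|i-n|>J$, then $|\langle i-n\rangle|\ge J$, provided that $P\ge4J$. The user's rate under $i$ is then at most $1-c+\theta\bar b\le1$.
- If $|i-n|\le J$, note that either $i<i'\le n+j$ or $n+j\le i'<i$. By (9), $b_j(i'-n)\ge b_j(i-n)+\lambda^J$. By (12), $\phi_{i'-n}=0$.

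In both cases (14) holds.

*Step 4: Choice of $\alpha$.* The coordinates of $\nabla H^\alpha(x)$ are $x_{(n,j)}^{-\alpha}$. Using (13), (14), and $x_{\min}\le2$, we obtain
$$x_{\min}^\alpha\,\nabla H^\alpha(x(t))\cdot\big(\mu(i')-\mu(k)\big)\ge\theta\lambda^J-2N(1+\gamma/2)^{-\alpha}. \tag{15}$$
The right side is positive for all $\alpha\ge\alpha_0$, where $\alpha_0$ does not depend on $\iota$ or $t$. So $k$ is not a maximizer. □

## 11. Proofs of Theorems 1–4

**Proof of Theorem 2.** By Lemma 2(i) and Theorem 5, there is $j$ such that $Q_j$ lies within distance $\epsilon/2$ of $V_L$. Let $T\ge j$.

By the law of large numbers for a finite irreducible chain, the probability that the realization is $j$-typical at $l\beta$ tends to 1 as $\beta\downarrow0$. The convergence is uniform in $l\ge T/\beta$ and in the initial state, and the event involves only the switch states. On this event, $X(l)\in Q_j$. This proves (3), even with $\epsilon/2$ in place of $\epsilon$.

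Let $\bar X$ be the average of $X(l)$ over $l_1\le l<l_2$. The function $\rho(\cdot,V_L)$ is convex and bounded on $[0,a]^N$. Hence $\mathbb E\rho(\bar X,V_L)\le\epsilon/2+o(1)$ uniformly as $\beta\downarrow0$.

For $\beta\le1$, each coordinate of $\bar X-U(l_1,l_2)$ is bounded in absolute value by
$$a\sum_{i\ge0}w_i^\beta\min\Big\{1,\frac{i+1}{l_2-l_1}\Big\}\le a\int_0^\infty w(u)\min\Big\{1,\frac{u+1}T\Big\}\,du .$$
This tends to zero as $T\to\infty$. Increasing $T$ gives (4). □

**Proof of Theorem 3.** Use the switch of §10.3, with $P$ large enough for Lemmas 4 and 5 and with $16J/P\le\epsilon/3$. Decision $\star$ gives (i).

Let $\alpha\ge\alpha_0$ and $\beta\le\beta_0:=\delta/4$. Identify slot $l$ with the fluid interval $[l\beta,(l+1)\beta)$. Put $h'=\beta\lceil h/\beta\rceil$. The schedule $\iota(t)=\lfloor t/h'\rfloor$ is constant on slots. It is regular, with $t_q=(q-1)h'+h$ and $\tau_q=qh'$. Its values at negative times, taken modulo $P$, define the round-robin initial history.

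We prove the following by induction on $l\ge0$: *there is a regular schedule, constant on slots, that agrees modulo $P$ with all decisions before slot $l$.* We have just treated $l=0$.

Suppose that $\iota$ is such a schedule for $l$, and put $t=l\beta$. Then $X(l)=(w*\mu(\iota(\cdot)))(t)$. By Lemma 5, the algorithm chooses some $i\in A(t)$. If $i=\iota(t)$, the same schedule works for $l+1$.

Otherwise, take an integer $r$ with $\min\{i,\iota(t)\}<r\le\max\{i,\iota(t)\}$. There are two cases.

- If $\iota(t)<r\le i$, the definition of $A(t)$ gives $t>t_r-\delta/2$. Since $\iota<r$ on the slot, (R1) shows that the slot does not extend beyond $t_r+\delta$.
- If $i<r\le\iota(t)$, then (R1) gives $t\ge t_r-\delta$. The definition of $A(t)$ gives $t<t_r+\delta/2$, so $t+\beta<t_r+\delta$.

In both cases the slot lies in the $r$th zone. The zones are disjoint, so $r$ is unique and $\{i,\iota(t)\}=\{r-1,r\}$.

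Change the value of $\iota$ on this slot to $i$. This preserves (R1) for all indices up to $r$. Recompute $\tau_r$ and $t_{r+1}$ by (R2). After the $r$th zone, let the schedule stay at $r$ until the first slot boundary at or after the new $t_{r+1}$, and then move to $r+1$. Define all later passages in the same way. Since $\beta<\delta$, the new schedule is regular. This completes the induction.

It remains to bound the throughputs. A regular schedule takes each value for a total time of at most $h+3\delta\le2h$. On $[0,t]$, its values lie among at most $2t/h+4$ consecutive integers. So, for any group $n$, the fraction of $[0,t]$ on which $|\langle\iota-n\rangle|<J$ is at most $8J/P+O(1/t)$.

On that part of the interval, the group's rates are at most 2. On the rest, they are at most $1-c+\epsilon/3$. The limit superior of every user's throughput is therefore at most
$$1-c+\epsilon/3+16J/P\le1-L+\epsilon.\qquad\square$$

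**Proof of Theorem 1.** If (a) holds, then $L=0$ by Lemma 1. Since $V_0=\{u^*\}$, (4) gives (b). Clearly (b) implies (c).

If (a) fails, then $L>0$. Apply Theorem 3 with $\epsilon=L/2$. Since $(1,\dots,1)\in V$, some coordinate satisfies $u_n^*\ge1$. Yet for all small $\beta$ and every $l_1$, there is an initial history for which
$$\limsup_{l_2\to\infty}U_n(l_1,l_2)\le1-L/2 .$$
So (2) fails, and with it (c). □

**Proof of Theorem 4.** Throughout, $\Psi=w*\phi$. When bounding $L$ from above, we take $\phi$ continuous and compactly supported, as Lemma 1 permits.

(i) Suppose $\Psi(t)>0$. Let $s$ be the last point of the support of $\phi$ in $(-\infty,t]$. Then
$$\Psi(t)=\int_{-\infty}^s\phi(u)w(t-u)\,du\le\Psi(s).$$
So $\phi$ does not overshoot.

(ii) Take $c\in(0,1)$ with $(1-c)w(h)>w_0$. Let $\phi$ equal $c$ on $(-\infty,-h)$, $1$ on $[-h,0)$, and $0$ on $[0,\infty)$. Then
$$\Psi(t)=c+(1-c)W(t+h)-W(t),$$
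and $\sup_{t<0}\Psi(t)=\Psi(0)$. Moreover,
$$\limsup_{t\downarrow0}\frac{\Psi(t)-\Psi(0)}t=(1-c)w(h)-w_0>0 .$$
Thus $\phi$ overshoots, and $L\ge\Psi(0)=1-(1-c)(1-W(h))$. Now let $1-c$ decrease to $w_0/w(h)$.

(iii) If $w(0+)=0$, apply (ii). Otherwise put $w(0)=w(0+)=w_0$. By log-concavity, $\{w>w_0\}$ is an interval with endpoints $0$ and some $r\ge0$, empty if $r=0$. Also, $w$ is nonincreasing on $(r,\infty)$. It follows that
$$w(z+u)\le w(u)\qquad\text{for all }z\ge r\text{ and a.e. }u>0. \tag{16}$$
We must show that $L=W(r)$. Part (ii) gives $L\ge W(h)$ for every $h\in(0,r)$, so $L\ge W(r)$.

For the converse, let $\phi$ overshoot. After a shift, we may assume that $\Psi$ is maximal at some $s>0$, and that $0$ is the last point of the support of $\phi$ before $s$. Then
$$\Psi(s)=\int_0^\infty\phi(-u)w(u+s)\,du>\Psi(0)=\int_0^\infty\phi(-u)w(u)\,du .$$
Choose $z\ge0$ with $W(z)=\Psi(0)$. Since $\Psi(0)<1$, we have $w(z)>0$. Put $\kappa=w(z+s)/w(z)$.

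We use the Neyman–Pearson argument. The ratio $w(u+s)/w(u)$ is nonincreasing on $\{w>0\}$, so
$$\big(\phi(-u)-1\{u\le z\}\big)\big(w(u+s)-\kappa w(u)\big)\le0\qquad\text{for all }u\ge0 .$$
Integration gives $\Psi(s)\le W(z+s)-W(s)$.

If $z\ge r$, then (16) gives $\Psi(s)\le W(z)=\Psi(0)$, which is false. So $z<r$. Using (16) again,
$$\Psi(s)\le W(r+s)-W(s)\le W(r).$$

(iv) Let
$$w(t)=\sum_{0\le n\le t}\frac{(t-n)^n}{n!}\,e^{-2(t-n)},\qquad t\ge0.$$
This is the potential density of a Poisson process with drift, killed at unit rate. Such densities are a standard source of kernels obeying the maximum principle (Berg and Forst 1975), and the verification here is short.

The function $w$ is continuous on $R_+$, has $w(0)=1$, and has mass $\sum_n2^{-n-1}=1$. For $t>0$ with $t\ne1$, it satisfies $w'(t)=-2w(t)+w(t-1)$. It is not monotone, because $w'(0+)=-2$ and $w'(1+)=1-2e^{-2}>0$.

It follows that $\Psi'(t)=\phi(t)-2\Psi(t)+\Psi(t-1)$. At a point $t$ where $\Psi$ attains its positive maximum,
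$$\phi(t)=2\Psi(t)-\Psi(t-1)\ge\Psi(t)>0.$$
So $\phi$ does not overshoot. □

## 12. Concluding Remarks

*Other discretizations.* Suppose that the weights $w_j^\beta$ are replaced by nonnegative weights whose $\ell^1$ distance from them tends to zero with $\beta$. Then $X(l)-x^\beta(l\beta)\to0$ uniformly. The proofs of Lemma 2 and Theorem 2 tolerate such an error. So does Lemma 5 for each fixed $\alpha$, because (15) holds with a uniform margin on $[\theta,2]^N$. Theorems 1–3 therefore remain valid, with $\beta_0$ now depending on $\alpha$. This covers literal double smoothing, with weights $\beta^2(j+1)(1-\beta)^j$. It also shows that a delay of $o(1/\beta)$ slots changes nothing, whereas a delay of $d/\beta$ slots, for any $d>0$, makes the loss equal to 1.

*Fixed utility functions.* Theorem 1 characterizes the kernels that work for all utility functions, and its positive half includes proportional fairness. The examples of Theorem 3 use many users, a large $\alpha$, and a particular initial history. We do not claim that proportional fairness fails whenever $L>0$, or that the failure occurs from an empty history. The class of good kernels for one fixed utility function remains to be determined.

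*Finite sets of states and decisions.* The proof of Theorem 5 uses the fact that $V$ is a polytope. This is what makes the shortfall vanish exactly when $x(t)$ is near the worst point. The discrete structure, which Stolyar (2005) had to overcome because it makes the fluid dynamics nonsmooth, is thus what allows an arbitrary integrable kernel here. Our positive results do not cover curved rate regions, such as those of Kushner and Whiting (2004).

*Convergence times.* Theorem 2 gives convergence within $T/\beta$ slots, uniformly over bounded histories. The constant $T$ is obtained by compactness, and we have no explicit bound on it.

## References

Agrawal, R., V. Subramanian. 2002. Optimality of certain channel aware scheduling policies. *Proc. 40th Annual Allerton Conf. Comm., Control, Comput.*, 1532–1541.

Berg, C., G. Forst. 1975. *Potential Theory on Locally Compact Abelian Groups*. Springer, Berlin.

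Choquet, G. 1959. Sur une large classe de noyaux de convolution satisfaisant au principe du maximum. *Séminaire Brelot–Choquet–Deny, Théorie du Potentiel* **3** (1958–1959), exp. 14, 1–9.

Fuglede, B. 1960. On the theory of potentials in locally compact spaces. *Acta Math.* **103** 139–215.

Kharitenko, A., C. W. Scherer. 2022. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.

Kushner, H. J., P. A. Whiting. 2004. Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Trans. Wireless Comm.* **3**(4) 1250–1259.

Levin, J. J. 1965. The qualitative behavior of a nonlinear Volterra equation. *Proc. Amer. Math. Soc.* **16** 711–718.

Londen, S.-O. 1973. On a nonlinear Volterra integral equation. *J. Differential Equations* **14** 106–120.

Miller, R. K. 1966. Asymptotic behavior of solutions of nonlinear Volterra equations. *Bull. Amer. Math. Soc.* **72** 153–156.

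Mo, J., J. Walrand. 2000. Fair end-to-end window-based congestion control. *IEEE/ACM Trans. Networking* **8**(5) 556–567.

Neely, M. J. 2017. Optimal convergence and adaptation for utility optimal opportunistic scheduling. arXiv:1710.01342.

Stolyar, A. L. 2005. On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. *Oper. Res.* **53**(1) 12–25.

Zames, G., P. L. Falb. 1968. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **6** 89–108.

Zhang, Y. J., S. C. Liew. 2006. Proportional fairness in multi-channel multi-rate wireless networks, Part II: The case of time-varying channels. arXiv:cs/0611076.
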